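\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ndeg}{\operatorname{ndeg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Entanglement in One-Round Parallel Query Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beame, Koutris and Suciu determined the load that $p$ servers need to compute
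a full conjunctive query in one round on data without skew. Their lower bound
allows messages to be arbitrary bit strings. We ask whether it can be beaten
with quantum messages and unlimited shared entanglement. We work with fixed
queries without self-joins, where each relation starts on its own server and
the input sizes exceed a large constant times $p$.

For exact evaluation, we prove that their bound survives for every full
conjunctive query, up to a factor $O(\log n)$, where $n$ is the domain size.
The algorithm may fail arbitrarily with probability $1/3$. For tree-like
queries with cardinalities between $pn^{\varepsilon}$ and $n^{1-\varepsilon}$,
the bound survives up to a constant factor.

Entanglement does help once negation or approximation is allowed. Suppose that
a $k$-ary matching over $[n]$ is filtered by a nonconstant Boolean function $f$
of $k$ unary membership tests. The optimal load is $\tilde\Theta(n/p^{1/d})$,
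where $d$ is the $1$-certificate complexity of $f$ for classical servers and
the nondeterministic degree of $f$ for entangled servers. These can be $k$ and
$1$, respectively. When $f$ is a conjunction and a constant error per tuple is
tolerated, with false reports counted with multiplicity, entanglement reduces
$d$ from $\Theta(k)$ to $\Theta(\sqrt k)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cluster evaluates a join by moving the tuples of each answer to a common
machine. The cost of this step is its \emph{load}, the largest amount of data
delivered to one machine. Beame, Koutris and Suciu~\cite{BKS} introduced the
Massively Parallel Communication (MPC) model to study this cost, and settled
the case of one round and no skew. For a full conjunctive query over relations
of $m$ tuples, the best load on $p$ servers is that of $\Theta(m/p^{1/\tau^*})$
tuples, where $\tau^*$ is the value of a largest fractional edge packing of the
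query. The HyperCube algorithm~\cite{AU,BKS} attains it.

Their lower bound permits any classical encoding, so a substantial improvement
has to use a different resource. Shared entanglement is a natural candidate.
The difficulty of a one-round join is that the holders of different relations
cannot coordinate, and entanglement is known to give exponential savings to
parties that must speak simultaneously~\cite{GKRW}. The proof in~\cite{BKS}
does not exclude such savings. It associates with each message a set of tuples
that the receiver knows, and then joins these sets. A quantum message
determines no such set, and a joint measurement of several messages can
establish a relation between tuples without revealing any one of them.

\paragraph{Contributions}
We extend the input-server version of the one-round MPC model with quantum
messages and an arbitrary shared state. Queries are fixed and have no
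self-joins, and the input sizes are at least a large constant times $p$. We
prove three results.

First, entanglement does not improve the exponent for any full conjunctive
query. On matching databases with cardinalities $m_1,\dots,m_\ell$ over a
domain of size $n\ge 2\max_j m_j$, an algorithm that returns the exact answer
with probability $2/3$ needs a load of
\[
 \Omega\Bigl(\max_{\bu}\Bigl(\frac{\prod_j m_j^{u_j}}{p}\Bigr)^{1/\sum_j u_j}\Bigr)
\]
qubits, where $\bu$ ranges over the fractional edge packings. For the triangle
query this is $\Omega(m/p^{2/3})$. It is the bound of~\cite{BKS} with tuples in
place of bits, so it is smaller by a factor $\Theta(\log n)$. We recover that
factor for integral packings when $pn^\varepsilon\le m_j\le n^{1-\varepsilon}$,
which suffices for tree-like queries. Unlike the bound of~\cite{BKS}, ours
allows a failing run to report false answers, and allows projections that keep
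a variable of each connected component.

The proof replaces the probability that a tuple is known by a positive operator
on the sender's share of the entangled state. A minimax argument makes these
operators small on average on \emph{every} state. An operator form of Finner's
inequality, derived from Lieb's concavity theorem, then combines the operators
of different senders, however their shares are entangled.

Second, the conclusion fails for queries with negation. Consider the query that
selects the tuples $(y_1,\dots,y_k)$ of a matching $S\subseteq[n]^k$ for which
$f(R_1(y_1),\dots,R_k(y_k))$ holds. For every nonconstant $f$ we determine its
load, in terms of $n$ and $p$, within a factor $O(\log^2 n)$. The classical
exponent is the $1$-certificate complexity $C^1(f)$, and the entangled exponent
is the nondeterministic degree $\ndeg(f)$. For one such query, entangled
servers achieve load $\tilde O(n/p)$ while classical servers need
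$\Omega(n/p^{1/k})$.

Third, the conclusion fails even for a conjunctive query if the answer may be
approximate. Let $f$ be the conjunction of its $k$ inputs. Ask only that each
answer be reported with probability at least $2/3$, and each non-answer at most
$1/3$ times in expectation. Classical servers still need load
$\Omega(n/p^{4/k})$, but entangled servers achieve
$\tilde O(n/p^{1/\lceil\sqrt k\rceil})$. The order $\sqrt k$ is optimal.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}
\hline
Query & Evaluation & Classical & Entangled & Theorem\\ \hline
full conjunctive & exact & $\tau^*$~\cite{BKS} & $\tau^*$ & \ref{th:main}\\ \hline
matching filtered by $f$ & exact & $C^1(f)$ & $\ndeg(f)$ & \ref{th:filter}\\ \hline
matching filtered by $\mathrm{AND}_k$ & approximate & $\Theta(k)$ & $\Theta(\sqrt k)$ & \ref{th:approx}\\ \hline
\end{tabular}
\caption{Summary of the results. An entry $d$ means that the optimal one-round
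load is the input size divided by $p^{1/d}$, up to logarithmic factors. In the
last two rows the domain size is proportional to the input size.}
\label{tab:summary}
\end{table}

\paragraph{Organization}
Section~\ref{sec:model} gives the model and the tools.
Section~\ref{sec:cq} proves the lower bound for conjunctive queries, and
Section~\ref{sec:beyond} proves the two separations. Section~\ref{sec:related}
discusses earlier work. Appendix~\ref{sec:log} recovers the logarithmic factor
for integral packings. Table~\ref{tab:summary} lists the exponents.

\section{Model}
\label{sec:model}

Logarithms are to base $2$, Hilbert spaces have finite dimension, and hidden
constants may depend on the query. For Hermitian operators, $X\preceq Y$ means
that $Y-X$ is positive semidefinite. We write $\Id$ for the identity, and omit
identity factors in tensor products.

\subsection{Parallel Communication with Entanglement}

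As in the input-server model of~\cite{BKS}, there are $\ell$ \emph{input
servers}, of which the $j$th holds the relation $S_j$ as a set, and $p$
\emph{workers}, which hold no input. All of them share a state that is
independent of the input and may have any finite dimension. This includes
shared randomness. We take the state to be a unit vector
$\Psi\in\cH_1\otimes\dots\otimes\cH_\ell\otimes\cR$, where $\cH_j$ belongs to
input server $j$, and $\cR$ contains the workers' shares and a purifying system.

Input server $j$ applies to $\cH_j$ a quantum channel that depends on $S_j$ and
produces one message register for each worker. Each worker then measures its
$\ell$ messages together with its own share, and \emph{reports} a set of
tuples. The algorithm has \emph{load} $L$ if every message has at most $L$
qubits. Counting the total received by a worker instead, or allowing messages
of variable length, changes $L$ by a constant factor. We call these algorithms
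\emph{entangled}. A \emph{classical} algorithm is a probability distribution
over deterministic algorithms whose messages are bit strings.

An algorithm \emph{computes a query with probability $\gamma$} if, on every
input in the class considered, the union of the reported sets is exactly the
answer with probability at least $\gamma$. Nothing is assumed about the other
runs. If $\gamma$ is not mentioned, it is $2/3$.

\subsection{Conjunctive Queries}

A conjunctive query $q$ has atoms $S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$
with distinct relation names. Let $V_j\neq\emptyset$ be the set of variables of
atom $j$. The answer is the join of the atoms, projected on the \emph{head}
variables. We assume that every connected component of $q$ contains a head
variable. This holds for \emph{full} queries, in which all variables are in the
head.

Values come from $[n]$. A relation is a \emph{matching} if no value occurs
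twice in one column, and a \emph{matching database} consists of matchings. We
write $\bmm=(m_1,\dots,m_\ell)$ for the cardinalities, $m_-=\min_j m_j$ and
$m_+=\max_j m_j$.

A \emph{fractional edge packing} is a vector $\bu\ge0$ with
$\sum_{j:x\in V_j}u_j\le1$ for each variable $x$. The largest value of
$\sum_j u_j$ is $\tau^*(q)$. For nonzero packings, put
\[
 L(\bu,\bmm,p)=\Bigl(\frac{\prod_j m_j^{u_j}}{p}\Bigr)^{1/\sum_j u_j},
 \qquad L^*(\bmm,p)=\max_{\bu}L(\bu,\bmm,p).
\]
We use two facts from~\cite[Sections 3.1 and 3.3]{BKS}. The maximum is attained
at a vertex of the packing polytope. Also, the classical HyperCube algorithm
computes the join of a matching database with load $O(L^*(\bmm,p)\log n)$,
provided that $m_-\ge p\log p$, so that hashing is balanced.

\subsection{Fidelity and Information}

The fidelity of two states is
$F(\rho^0,\rho^1)=\|\sqrt{\rho^0}\sqrt{\rho^1}\|_1$. For probability
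distributions it equals $\sum_y\sqrt{P^0_yP^1_y}$. A \emph{dilation} of a
channel $\Phi$ from $\cH$ to $\cM$ is an isometry $U:\cH\to\cM\otimes\cE$ with
$\Phi(\rho)=\tr_{\cE}U\rho U^*$. Every channel has one. The following facts are
standard; see~\cite{Watrous}.

\begin{description}
\item[(F1)] (Uhlmann.) If unit vectors $\phi^0,\phi^1\in Q\otimes\cE$ have
reduced states $\rho^0,\rho^1$ on $Q$, then
$F(\rho^0,\rho^1)=\max_W\re\langle\phi^1,W\phi^0\rangle$, where $W$ ranges over
the operators on $\cE$ with $\|W\|\le1$.
\item[(F2)] A measurement cannot decrease the fidelity of two states, and some
measurement preserves it. A measurement cannot increase relative entropy or
mutual information.
\item[(F3)] If $B_1,\dots,B_t$ are independent classical variables, then
$\sum_i I(B_i:Q)\le I(B_1\cdots B_t:Q)$.
\item[(F4)] If $B$ is independent of a register $\cH'$, and $\cM$ has $L$
qubits, then $I(B:\cM\cH')\le2L$.
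\end{description}

If $B$ is a uniform bit and $Q$ is in state $\rho^B$, then
\begin{equation}\label{eq:fid}
 1-F(\rho^0,\rho^1)\le I(B:Q).
\end{equation}
Indeed, by (F2) it suffices to treat distributions. The binary entropy of $t$
is at most $2\sqrt{t(1-t)}$, and this gives $H(B\mid Q)\le\sum_y\sqrt{P^0_yP^1_y}$.

\subsection{An Operator Form of Finner's Inequality}

The concavity theorem of Lieb~\cite{Lieb}, in the form given by
Ando~\cite{Ando}, says the following. If $u_1,\dots,u_t\ge0$ and
$\sum_j u_j\le1$, then the map
$(A_1,\dots,A_t)\mapsto A_1^{u_1}\otimes\dots\otimes A_t^{u_t}$ on positive
semidefinite operators is jointly concave with respect to $\preceq$. Here
$A^0=\Id$. Using it in place of H\"older's inequality in Finner's
induction~\cite{Finner} gives the next lemma.

\begin{lemma}\label{lem:finner}
Let $X_1,\dots,X_r$ be independent random variables with finite ranges. For
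each $j$ in a finite set $J$, let $A_j$ be an operator on $\cH_j$ that is a
function of $(X_i)_{i\in T_j}$, with $0\preceq A_j\preceq\Id$ and
$\E A_j\preceq\delta_j\Id$. Let $u_j\in[0,1]$ satisfy
$\sum_{j:i\in T_j}u_j\le1$ for all $i$. Then
\[
 \E\bigotimes_{j\in J}A_j\;\preceq\;\Bigl(\prod_{j\in J}\delta_j^{u_j}\Bigr)\Id .
\]
\end{lemma}

\begin{proof}
Let $A_{j,i}$ be the average of $A_j$ over $X_1,\dots,X_i$. By independence it
still depends only on the variables indexed by $T_j$. For fixed
$X_{i+1},\dots,X_r$ we have
\[
 \E_{X_i}\bigotimes_j A_{j,i-1}^{u_j}\;\preceq\;\bigotimes_j A_{j,i}^{u_j}.
\]
For the factors with $i\in T_j$ this is Jensen's inequality, because their
exponents sum to at most $1$. The other factors do not depend on $X_i$, and
tensoring with a positive semidefinite operator preserves $\preceq$. Taking
$i=1,\dots,r$ in turn gives
$\E\bigotimes_jA_j^{u_j}\preceq\bigotimes_j(\E A_j)^{u_j}$. The lemma follows
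since $A_j\preceq A_j^{u_j}$.
\end{proof}

\section{One Communication Step for Conjunctive Queries}
\label{sec:cq}

\subsection{The Lower Bound}

\begin{theorem}[Lower Bound]\label{th:main}
Let $n\ge2m_+$. Suppose that an entangled one-round algorithm with load $L$
computes $q$ with probability $\gamma$ on matching databases with cardinalities
$\bmm$. Then every fractional edge packing $\bu$ satisfies
\begin{equation}\label{eq:main}
 \gamma\le 2\cdot4^{\ell}\,p\,\Bigl(\prod_j\Bigl(\frac{2L}{m_j}\Bigr)^{u_j}+\frac{2}{m_-}\Bigr).
\end{equation}
In particular, if $\gamma\ge2/3$ and $m_-\ge12\cdot4^\ell p$, then
$L\ge L^*(\bmm,p)/(12\cdot4^\ell)$.
\end{theorem}

We first describe the hard inputs. We then bound the effect of one tuple on one
message, and finally the joint effect of several tuples on a worker. These
steps apply to any list of atoms and any algorithm, and we reuse them in
Section~\ref{sec:beyond}.

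\subsubsection{The Hard Distribution}
\label{sec:hard}

For each variable $x$, choose a uniformly random injection
$\sigma_x:[m_+]\times\{0,1\}\to[n]$. For each atom $j$ and each \emph{slot}
$c\in[m_j]$, choose a uniform bit $B_{j,c}$. All choices are independent. Put
\[
 S_j=\bigl\{(\sigma_x(c,B_{j,c}))_{x\in\bar x_j}: c\in[m_j]\bigr\}.
\]
This is a matching with $m_j$ tuples. Its input server sees only the set $S_j$,
and not the numbering of the slots.

Let $K=\lceil m_-/2\rceil$. For $c\in[K]$, the \emph{candidate} $a_c$ assigns
$\sigma_x(c,1)$ to each head variable $x$, and its \emph{pattern} is
$B_c=(B_{1,c},\dots,B_{\ell,c})$. For a conjunctive query, $a_c$ is an answer
if and only if $B_c=\one$. Indeed, in any tuple of the join, the value
$\sigma_x(c,1)$ at one variable forces the value $\sigma_y(c,1)$ at every
variable $y$ of the same component.

For $c\in[K]$ define
\[
 Z^c_j=\bigl((\sigma_x)_{x\in V_j},\,B_{j,1},\dots,B_{j,c-1}\bigr),
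 \qquad Z^c=(Z^c_1,\dots,Z^c_\ell).
\]
Note that $Z^c$ is independent of $B_c$. A \emph{test} for worker $s$ and slot
$c$ is an event $G_{s,c}$ determined by $Z^c$ and the set reported by $s$.
Given a test for each pair $(s,c)$, put
\begin{equation}\label{eq:N}
 N(b)=\frac1K\sum_{c=1}^{K}\sum_{s=1}^{p}\Pr[G_{s,c}\mid B_c=b],
 \qquad b\in\{0,1\}^\ell .
\end{equation}

A failing run can report many false candidates. The following choice of tests
counts only the first one at each worker.

\begin{lemma}\label{lem:tests}
Consider a query for which $a_c$ is an answer exactly when $g(B_c)=1$, where
$g$ is a Boolean function. If an algorithm computes it with probability
$\gamma$, then there are tests such that $N(b)\ge\gamma$ whenever $g(b)=1$, and
$\sum_{b:g(b)=0}N(b)\le2^{\ell+1}p/m_-$.
\end{lemma}

\begin{proof}
Let $G_{s,c}$ be the event that $s$ reports $a_c$ and reports no $a_{c'}$ with
$c'<c$ and $g(B_{c'})=0$. This is a test. If $g(B_c)=1$ and the run is correct,
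then $G_{s,c}$ holds for some $s$, which proves the first claim. For fixed $s$,
the events ``$G_{s,c}$ and $g(B_c)=0$'' are disjoint for different $c$. Every
pattern has probability $2^{-\ell}$, so the sum in the second claim is at most
$2^\ell p/K$.
\end{proof}

\subsubsection{Bounding the Effect of One Tuple}

Fix a worker $s$, a slot $c\le K$ and an atom $j$. For a value $z$ of $Z^c_j$
and a bit $b$, let $\Phi^b_{j,z}$ be the channel from $\cH_j$ to the message
$\cM_j$ for $s$, averaged over $S_j$ conditioned on $Z^c_j=z$ and $B_{j,c}=b$.

\begin{lemma}\label{lem:info}
For every state $\psi$ on $\cH_j$ and an auxiliary register $\cH'$,
\[
 \E_z\bigl[1-F\bigl(\Phi^0_{j,z}(\psi),\Phi^1_{j,z}(\psi)\bigr)\bigr]\le4L/m_j .
\]
\end{lemma}

\begin{proof}
Run input server $j$ on $\psi$ with a random $S_j$, and let $Q=\cM_j\cH'$. The
register $\cH'$ remains independent of the input. By (F3) and (F4),
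\[
 \sum_{c'=c}^{m_j}I(B_{j,c'}:Q\mid Z^c_j)\le2L .
\]
Exchange the slots $c$ and $c'$ in every $\sigma_x$ and in the bits of atom
$j$. This preserves the distribution, leaves the set $S_j$ unchanged, and
permutes the values of $Z^c_j$. Hence all terms of the sum are equal. There are
at least $m_j/2$ of them, so the first is at most $4L/m_j$. Now
apply~\eqref{eq:fid} for each $z$.
\end{proof}

By (F1), the two channels have dilations that are close on $\psi$ on average.
Those dilations depend on $\psi$. We need one choice that works for all states,
since we will apply it after operators of the other senders have changed the
state.

\begin{lemma}\label{lem:minimax}
There are dilations $U^0_{j,z},U^1_{j,z}$ of $\Phi^0_{j,z},\Phi^1_{j,z}$, all
with the same environment, such that the differences
$\Delta_{j,z}=U^1_{j,z}-U^0_{j,z}$ satisfy
\[
 \E_z\,\Delta_{j,z}^*\Delta_{j,z}\preceq(8L/m_j)\,\Id .
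\]
\end{lemma}

\begin{proof}
We drop the index $j$ from operators. Take any dilations $V^b_z$ with a common
environment $\cE$. For a family $W=(W_z)$ of operators on $\cE$ of norm at most
$1$, and a density operator $\rho$ on $\cH_j$, let
\[
 h(W,\rho)=\E_z\re\tr\bigl[\rho\,(V^1_z)^*W_zV^0_z\bigr].
\]
Apply (F1) and Lemma~\ref{lem:info} to a purification of $\rho$. They give
$\max_Wh(W,\rho)\ge1-4L/m_j$ for every $\rho$. The function $h$ is real
bilinear, and both arguments range over compact convex sets. By the minimax
theorem, one family $W$ satisfies $h(W,\rho)\ge1-4L/m_j$ for all $\rho$.

Enlarge the environment to $\cE\oplus\cE$, and set
\[
 U^1_z=V^1_z\oplus0,\qquad
 U^0_z=W_zV^0_z\oplus(\Id-W_z^*W_z)^{1/2}V^0_z .
\]
Each $U^b_z$ is $V^b_z$ followed by an isometry on the environment, so it is a
dilation of the same channel. Finally,
$\tr[\rho\,\E_z\Delta_z^*\Delta_z]=2-2h(W,\rho)\le8L/m_j$ for all $\rho$.
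\end{proof}

\subsubsection{Bounding the Joint Effect of Several Tuples}

\begin{proposition}\label{prop:poly}
For every entangled algorithm with load $L$ and every choice of tests, there
are vectors $v_J$, $J\subseteq[\ell]$, in a Hilbert space such that
\[
 N(b)=\|v(b)\|^2,\qquad\text{where } v(b)=\sum_{J\subseteq[\ell]}v_J\prod_{j\in J}b_j ,
\]
and such that, for every $J$ and every fractional edge packing $\bu$,
\[
 \|v_J\|^2\le4^{|J|}\,p\prod_{j\in J}(2L/m_j)^{u_j}.
\]
\end{proposition}

\begin{proof}
Fix $s$ and $c$, and condition on $Z^c=z=(z_1,\dots,z_\ell)$. The test is then
a fixed set of outcomes of the worker's measurement. It is represented by an
operator $0\preceq T_z\preceq\Id$ on $\cM_1\otimes\dots\otimes\cM_\ell\otimes\cR$.
Condition also on $B_c=b$. The bits that remain random are independent for
different atoms, so together the input servers apply the product channel
$\bigotimes_j\Phi^{b_j}_{j,z_j}$. With the dilations of Lemma~\ref{lem:minimax},
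\[
 \Pr[G_{s,c}\mid Z^c=z,\,B_c=b]=\Bigl\|T_z^{1/2}\Bigl(\bigotimes_jU^{b_j}_{j,z_j}\Bigr)\Psi\Bigr\|^2 .
\]
The operators here also depend on $s$ and $c$. Define
\[
 v(b)=\bigoplus_{s,c,z}\sqrt{\Pr[Z^c=z]/K}\;\;T_z^{1/2}\Bigl(\bigotimes_jU^{b_j}_{j,z_j}\Bigr)\Psi .
\]
Then $\|v(b)\|^2=N(b)$. Substitute $U^{b_j}=U^0+b_j\Delta$ and expand. The
coefficient $v_J$ has the factor $\Delta$ for $j\in J$ and the isometry $U^0$
for $j\notin J$. Since $T_z\preceq\Id$,
\[
 \|v_J\|^2\le\frac1K\sum_{s,c}\Bigl\langle\Psi,\ \E_z\Bigl[\bigotimes_{j\in J}\Delta_{j,z_j}^*\Delta_{j,z_j}\Bigr]\Psi\Bigr\rangle .
\]
Apply Lemma~\ref{lem:finner} to $A_j=\frac14\Delta_{j,z_j}^*\Delta_{j,z_j}$.
A difference of isometries has norm at most $2$, so $A_j\preceq\Id$, and
Lemma~\ref{lem:minimax} gives $\E A_j\preceq(2L/m_j)\Id$. The independent
variables are the injections $\sigma_x$ and the bits $B_{j,c'}$ with $c'<c$.
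The injection $\sigma_x$ affects only the atoms that contain $x$, and each bit
affects one atom. So $\bu$ satisfies the hypothesis of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the tests of Lemma~\ref{lem:tests}, with $g$ the conjunction of all bits.
By inclusion--exclusion, $v_{[\ell]}=\sum_b(-1)^{\ell-|b|}v(b)$, where $|b|$ is
the number of ones in $b$. The triangle and Cauchy--Schwarz inequalities give
\[
 \sqrt\gamma\le\|v(\one)\|\le\|v_{[\ell]}\|+\sum_{b\ne\one}\sqrt{N(b)}
 \le2^\ell\sqrt{p\prod_j(2L/m_j)^{u_j}}+2^\ell\sqrt{2p/m_-}.
\]
Squaring proves~\eqref{eq:main}. If $\gamma\ge2/3$ and $m_-\ge12\cdot4^\ell p$,
then~\eqref{eq:main} gives
$(2L/L(\bu,\bmm,p))^{\sum_ju_j}\ge1/(6\cdot4^\ell)$. We may assume
$\sum_ju_j\ge1$, because scaling a smaller packing up to total weight $1$ gives
a packing and does not decrease $L(\bu,\bmm,p)$. The last claim follows.
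\end{proof}

\subsection{Discussion}

\paragraph{The Logarithmic Factor}
Theorem~\ref{th:main} leaves a gap of $O(\log n)$ to the HyperCube algorithm.
Appendix~\ref{sec:log} proves the following improvement for integral packings.

\begin{theorem}\label{th:integral}
Let $A\ge16$ be an integer with $n\ge Am_+$ and $m_-\ge A^{3\ell}p$, and let
$\bu\in\{0,1\}^\ell$ be a nonzero edge packing. Every entangled one-round
algorithm that computes $q$ on matching databases with cardinalities $\bmm$ has
load $L\ge\frac{\log A}{120}\,L(\bu,\bmm,p)$.
\end{theorem}

A query is \emph{tree-like} in the sense of~\cite{BKS} if its variable--atom
incidence graph is a tree. Its incidence matrix is then totally unimodular, so
all vertices of the packing polytope are integral. Taking
$A=\lfloor n^{\varepsilon/(3\ell)}\rfloor$ gives a tight bound.

\begin{corollary}
Fix $\varepsilon>0$ and a tree-like query. If $n$ is large and
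$pn^\varepsilon\le m_j\le n^{1-\varepsilon}$ for all $j$, then the optimal
entangled one-round load on matching databases is $\Theta(L^*(\bmm,p)\log n)$.
\end{corollary}

\paragraph{Data with Skew}
For a full query $q$ and a set $X$ of variables, let $q_X$ be obtained by
deleting the variables in $X$ and then the atoms that have no variable left.
Put $\psi^*=\max_X\tau^*(q_X)$. Koutris, Beame and Suciu~\cite{KBS} achieve
load $\tilde O(m/p^{1/\psi^*})$ in one round on arbitrary relations of size
$m$, when the heavy hitters are known and $m$ is at least a sufficiently large
power of $p$. Entanglement does not improve this exponent either.

\begin{corollary}
Let $q$ be full, $n\ge2m$ and $m\ge12\cdot4^\ell p$. An entangled one-round
algorithm that computes $q$ on all databases with $m$ tuples per relation has
load $\Omega(m/p^{1/\psi^*})$. This holds even if all servers are given the
values of frequency at least $m/p$, with their frequencies.
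\end{corollary}

\begin{proof}
Choose $X$ with $\tau^*(q_X)=\psi^*$. Given a matching database for $q_X$, fill
the deleted columns with the value $1$. For each deleted atom use a fixed
relation that contains the all-ones tuple. The answers to $q$ that equal $1$ on
$X$ correspond to the answers to $q_X$. The frequent values and their
frequencies are the same for all these inputs. Apply Theorem~\ref{th:main} to
$q_X$.
\end{proof}

\section{Negation and Approximation in One Communication Step}
\label{sec:beyond}

Proposition~\ref{prop:poly} restricts the high-degree coefficients of a
polynomial. It does not say that a worker must learn the tuples that justify
its report, and in this section we show that it need not.

For a nonconstant $f:\{0,1\}^k\to\{0,1\}$, consider the query
\[
 q_f(y_1,\dots,y_k)=S(y_1,\dots,y_k)\wedge f\bigl(R_1(y_1),\dots,R_k(y_k)\bigr).
\]
The inputs are any matching $S\subseteq[n]^k$ and any sets $R_i\subseteq[n]$.
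Each relation has at most $n$ tuples, and we measure the load in terms of $n$.
For $t\in S$, let $b(t)\in\{0,1\}^k$ record which of the conditions
$t_i\in R_i$ hold.

A \emph{certificate} for an input of $f$ is a set of coordinates whose values
determine the value of $f$. The \emph{$1$-certificate complexity} $C^1(f)$ is
the least $d$ such that every input in $f^{-1}(1)$ has a certificate of size at
most $d$. The \emph{nondeterministic degree} $\ndeg(f)$ is the least degree of
a real polynomial whose zeros in $\{0,1\}^k$ are exactly
$f^{-1}(0)$~\cite{deWolf}.

\begin{example}
Suppose that exactly one key in each row of $S$ ought to be flagged, and we
want the rows that violate this rule. Then $f(b)=1$ if and only if $|b|\ne1$,
a function studied in~\cite{deWolf}. The polynomial $|b|-1$ shows that
$\ndeg(f)=1$, and the all-zero input shows that $C^1(f)=k$.
\end{example}

\begin{theorem}[Filters]\label{th:filter}
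Fix a nonconstant $f$, and let $n\ge Cp$ for a sufficiently large constant
$C=C(f)$. The optimal one-round load for computing $q_f$ is $\Omega(n/p^{1/d})$
and $O(n\log^2n/p^{1/d})$, where
\begin{enumerate}
\item[(a)] $d=\ndeg(f)$ for entangled algorithms, and
\item[(b)] $d=C^1(f)$ for classical algorithms.
\end{enumerate}
With quantum messages and no shared state, the upper bound holds with
$d=\ndeg(f)+1$.
\end{theorem}

When $f$ is the conjunction, $q_f$ is the conjunctive query
$S(y_1,\dots,y_k),R_1(y_1),\dots,R_k(y_k)$. It has $\tau^*=k$, so exact
evaluation needs load $\Omega(n/p^{1/k})$ even with entanglement. Say that an
algorithm \emph{approximates} a query if, on every input, each answer is
reported with probability at least $2/3$, and the expected number of workers
that report any given non-answer is at most $1/3$.

\begin{theorem}[Approximation]\label{th:approx}
Fix $k\ge2$, let $f$ be the conjunction of $k$ bits, and let $n\ge Cp$ for a
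sufficiently large constant $C=C(k)$. The optimal one-round load for
approximating $q_f$ is
\begin{enumerate}
\item[(a)] $\Omega(n/p^{3/\sqrt k})$ and $O(n\log n/p^{1/\lceil\sqrt k\rceil})$
for entangled algorithms, and
\item[(b)] $\Omega(n/p^{4/k})$ and $O(n\log^2n/p^{1/k})$ for classical
algorithms.
\end{enumerate}
\end{theorem}

\subsection{The Algorithms}

The entangled algorithms come from one sampling procedure. It extends the
hidden matching protocol~\cite{BJK,GKRW} from the parity of two bits to
arbitrary polynomials.

\begin{lemma}\label{lem:sample}
Let $P$ be a real polynomial of degree at most $d$, where $d\ge1$, with
$|P|\le1$ on $\{0,1\}^k$. Let $1/n\le\delta\le1/2$. There is an entangled
algorithm with load $O(\delta n\log n)$ whose reports are within total
variation distance $\eta=2kp\,e^{-\delta n/6}$ of the following distribution:
each worker reports each $t\in S$ independently with probability
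$4^{-k}\delta^dP(b(t))^2$, and reports nothing else. Without a shared state,
the same holds with $\delta^{d+1}$ in place of $\delta^d$.
\end{lemma}

\begin{proof}
On $\{0,1\}^k$ write $P=\sum_{|J|\le d}\alpha_J\chi_J$, where
$\chi_J(b)=(-1)^{\sum_{i\in J}b_i}$. By Parseval's identity,
$\sum_J\alpha_J^2\le1$. We run an independent copy of the following procedure
for each worker, and at first ignore the lengths of the messages.

For every $i\in[k]$ and $y\in[n]$, the servers of $R_i$ and $S$ share a pair of
qubits in the state $\sqrt{1-\delta}\,\ket{00}+\sqrt\delta\,\ket{11}$. If
$y\in R_i$, the server of $R_i$ applies the phase $\ket1\mapsto-\ket1$ to its
qubit. It then sends its $n$ qubits to the worker.

Since $S$ is a matching, different tuples $t\in S$ involve disjoint sets of
pairs $(i,t_i)$. Identify $k$-bit strings with subsets of $[k]$. The $k$ pairs
of $t$ are in the state
\[
 \sum_{J\subseteq[k]}\sqrt{\pi_J}\,\chi_J(b(t))\,\ket J\ket J,
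 \qquad\pi_J=\delta^{|J|}(1-\delta)^{k-|J|}.
\]
Put $\theta=2^{-k}\delta^d$. Then $\pi_J\ge\theta$ for $|J|\le d$, so
$\Gamma=\sum_{|J|\le d}\alpha_J\sqrt{\theta/\pi_J}\,\ket J\bra J$ has norm at
most $1$. For each $t$, the server of $S$ performs on its $k$ qubits a
two-outcome measurement whose accepting Kraus operator is $\Gamma$. If it
accepts, the server sends $t$ and these $k$ qubits to the worker. The
unnormalized state of the $k$ pairs is then
\[
 \sqrt\theta\sum_{|J|\le d}\alpha_J\chi_J(b(t))\,\ket J\ket J .
\]
In particular, acceptance has probability at most $\theta\le\delta$. The worker
now holds both halves of these pairs, and can locate them because it knows $t$.
It measures the projection onto $2^{-k/2}\sum_J\ket J\ket J$, and reports $t$
on success. The overall probability of this is $2^{-k}\theta P(b(t))^2$, as
required.

It remains to shorten the messages. If more than $2\delta n$ tuples are
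accepted for a worker, the server of $S$ sends it none. By the Chernoff bound,
this changes the outcome with probability at most $pe^{-\delta n/3}$. Next,
replace the shared state by its normalized projection onto the subspace where
each of the $kp$ registers sent by the servers of the $R_i$ has Hamming weight
at most $2\delta n$. The discarded squared norm is at most
$kpe^{-\delta n/3}$, so the state moves by at most $\sqrt{kp}\,e^{-\delta n/6}$
in trace distance. The two errors sum to at most $\eta$. Phases preserve
Hamming weight. Hence each of these registers stays in a fixed space of
dimension at most $(n+1)^{2\delta n}$, and can be sent with $O(\delta n\log n)$
qubits.

Without a shared state, the server of $R_i$ prepares its truncated pairs itself
and sends both halves. The server of $S$ sends each tuple with probability
$\delta$, subject to the same cutoff, and the worker applies $\Gamma$.
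\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:filter} and~\ref{th:approx}]
If a value of $\delta$ chosen below exceeds $1/2$, we send the whole input to
one worker, which meets the claimed bound.

For Theorem~\ref{th:filter}(a), let $P$ witness $d=\ndeg(f)$, scaled so that
$|P|\le1$. Take $\delta=(C'\ln n/p)^{1/d}$ for a large constant $C'$. In the
distribution of Lemma~\ref{lem:sample} no false tuple is reported, and each
answer is missed with probability $n^{-\Omega(C')}$. Since $n\ge p$, we have
$\delta n\ge C'\ln n$, so $\eta\le2kn^{1-C'/6}$. A union bound over at most $n$
answers finishes the proof. Without a shared state, use $d+1$ in the choice of
$\delta$.

For Theorem~\ref{th:approx}(a), let $d=\lceil\sqrt k\rceil$ and let $T_d$ be
the Chebyshev polynomial. It satisfies $|T_d|\le1$ on $[0,1]$ and
$T_d(1+x)\ge1+d^2x$ for $x\ge0$. Therefore
\[
 P(b)=T_d\Bigl(\frac{|b|}{k-1}\Bigr)\Big/T_d\Bigl(\frac{k}{k-1}\Bigr)
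\]
has $P(\one)=1$ and $|P(b)|\le1/2$ for $b\ne\one$. Take
$\delta=(1.2\cdot4^k/p)^{1/d}$. An answer is reported with probability at least
$1-e^{-1.2}-\eta>0.69-\eta$, and a non-answer at most $0.3+p\eta$ times in
expectation. Since $d\ge2$, we have $\delta n\ge\sqrt n$, so $p\eta\le0.01$
when $C$ is large.

For the classical bounds, write $f$ as a disjunction of terms with at most
$d=C^1(f)$ literals. For each term, run HyperCube with share
$\lfloor p^{1/d}\rfloor$ on each of its variables, using $[n]\setminus R_i$ for
a negated literal. With probability at least $2/3$, every message has
$O(n/p^{1/d}+\log p)$ tuples. Longer messages are dropped, and no false tuple
is ever reported.
\end{proof}

\subsection{The Entangled Lower Bounds}

Apply Section~\ref{sec:hard} to the atoms $S,R_1,\dots,R_k$, numbered
$0,1,\dots,k$, with all cardinalities equal to $m=\lfloor n/2\rfloor$. We use
only the patterns $(1,b)$ with $b\in\{0,1\}^k$. If an algorithm computes $q_f$,
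Lemma~\ref{lem:tests} gives tests with
\begin{equation}\label{eq:exact}
 N(1,b)\ge2/3\ \text{ if }f(b)=1,\qquad N(1,b)=O(p/m)\ \text{ if }f(b)=0 .
\end{equation}
If it approximates $q_f$, the tests ``$s$ reports $a_c$'' give
\begin{equation}\label{eq:approx}
 N(1,b)\ge2/3\ \text{ if }f(b)=1,\qquad N(1,b)\le1/3\ \text{ if }f(b)=0 .
\end{equation}
Here and in the next subsection we assume $800L\le m$, since otherwise all the
lower bounds hold.

By Proposition~\ref{prop:poly}, $N(1,b)=\|w(b)\|^2$, where
$w(b)=\sum_{J\subseteq[k]}w_J\prod_{i\in J}b_i$ and $w_J=v_J+v_{J\cup\{0\}}$.
The packing $u_0=0$, $u_1=\dots=u_k=1$ shows that, for each $d$,
\begin{equation}\label{eq:tail}
 \sum_{|J|\ge d}\|w_J\|=O\Bigl(\sqrt{p\,(L/m)^d}\Bigr).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:filter}(a)]
Let $d=\ndeg(f)$. Consider the real multilinear polynomials of degree less than
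$d$ that vanish on $f^{-1}(0)$. They have a common zero $b^*\in f^{-1}(1)$,
since otherwise a generic linear combination of them would show
$\ndeg(f)<d$. By linear algebra there are real numbers $\lambda_b$, depending
only on $f$, such that
\[
 P(b^*)=\sum_{b\in f^{-1}(0)}\lambda_bP(b)
\]
for every multilinear $P$ of degree less than $d$. It follows that
$w(b^*)-\sum_b\lambda_bw(b)$ is a linear combination of the $w_J$ with
$|J|\ge d$, with coefficients that depend only on $f$. By~\eqref{eq:exact}
and~\eqref{eq:tail},
\[
 \sqrt{2/3}\le\|w(b^*)\|\le O\bigl(\sqrt{p/m}\bigr)+O\Bigl(\sqrt{p\,(L/m)^d}\Bigr).
\]
For large $C$ the first term is below $1/2$, so $L=\Omega(m/p^{1/d})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:approx}(a)]
Let $d=\lceil\sqrt k/3\rceil$, and let $w'$ be the part of $w$ of degree less
than $d$. Suppose that $p(L/m)^d$ is below a sufficiently small constant.
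By~\eqref{eq:tail}, $\|w(b)-w'(b)\|\le0.01$ for all $b$. By~\eqref{eq:approx},
$\|w'(\one)\|\ge0.8$ and $\|w'(b)\|\le0.6$ for $b\ne\one$. The real polynomial
$\re\langle w'(\one),w'(b)\rangle/\|w'(\one)\|^2$ therefore equals $1$ at
$\one$, and has absolute value at most $3/4$ elsewhere on $\{0,1\}^k$.
Averaging it over permutations of the coordinates gives a univariate polynomial
$h$ of degree less than $d$, with $|h(i)|\le1$ for $i=0,\dots,k$ and
$h(k)-h(k-1)\ge1/4$.

We use the inequality of Ehlich--Zeller and Rivlin--Cheney, as stated
in~\cite{NS}. If $|h(i)|\le1$ for $i=0,\dots,k$, and $|h'|\ge\kappa$ somewhere
in $[0,k]$, then $\deg h\ge\sqrt{\kappa k/(\kappa+2)}$. With $\kappa=1/4$ this
gives $\deg h\ge\sqrt k/3$, a contradiction. Hence
$L=\Omega(m/p^{1/d})=\Omega(n/p^{3/\sqrt k})$.
\end{proof}

\subsection{The Classical Lower Bounds}

For a classical algorithm, $N$ splits into nonnegative terms, which cannot
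cancel.

\begin{lemma}\label{lem:classical}
Fix a classical algorithm, a choice of tests and $b^*\in\{0,1\}^k$. There are
numbers $0\le\nu_J\le p(800L/m)^{|J|}$, $J\subseteq[k]$, such that
$N(1,b^*)=\sum_J\nu_J$ and, for every $b$,
\[
 N(1,b)\ge(4/5)^{|b\oplus b^*|}\sum_{J:\ b\text{ agrees with }b^*\text{ on }J}\nu_J .
\]
\end{lemma}

\begin{proof}
By averaging, it suffices to treat deterministic algorithms. Fix $s$, $c$ and
$Z^c=z$. The channels $\Phi^0_{i,z_i},\Phi^1_{i,z_i}$ are now distributions
$\mu^0_i,\mu^1_i$ on messages. Given the pattern, the messages are independent,
and the test is a fixed function of them. For $i\in[k]$, call a message $\xi$
\emph{revealing} if $\mu_i^{1-b^*_i}(\xi)<\frac45\mu_i^{b^*_i}(\xi)$. Since
$\sqrt{4/5}<0.9$,
\[
 1-F(\mu^0_i,\mu^1_i)=\frac12\sum_\xi\Bigl(\sqrt{\mu^0_i(\xi)}-\sqrt{\mu^1_i(\xi)}\Bigr)^2
 \ge\frac1{200}\,\mu_i^{b^*_i}(\text{revealing}).
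\]
By Lemma~\ref{lem:info}, the mean of $\mu_i^{b^*_i}(\text{revealing})$ over
$z_i$ is at most $800L/m$.

Let $\nu_J$ be the contribution to $N(1,b^*)$ of the outcomes in which $J$ is
the set of $i\in[k]$ with a revealing message. The variables
$Z^c_1,\dots,Z^c_k$ are independent, which gives the upper bound on $\nu_J$. If
$b$ agrees with $b^*$ on $J$, then passing from $b^*$ to $b$ changes only the
probabilities of messages that are not revealing. Each of these is multiplied
by at least $4/5$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:filter}(b) and~\ref{th:approx}(b)]
For Theorem~\ref{th:filter}(b), choose $b^*\in f^{-1}(1)$ with no certificate
smaller than $d=C^1(f)$. For each $J$ with $|J|<d$, some $b\in f^{-1}(0)$
agrees with $b^*$ on $J$. So $\nu_J=O(p/m)$ by~\eqref{eq:exact}. Hence
$2/3\le O(p/m)+O(p(L/m)^d)$, and $L=\Omega(m/p^{1/d})$ when $C$ is large.

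For Theorem~\ref{th:approx}(b), take $b^*=\one$, and average
Lemma~\ref{lem:classical} over the $k$ patterns $b$ that have exactly one zero.
By~\eqref{eq:approx},
\[
 \frac13\ge\frac45\sum_J\Bigl(1-\frac{|J|}{k}\Bigr)\nu_J\ge\frac35\sum_{|J|\le k/4}\nu_J .
\]
Thus $\sum_{|J|>k/4}\nu_J\ge\frac23-\frac59=\frac19$. This sum is at most
$2^kp(800L/m)^{k/4}$, so $L=\Omega(m/p^{4/k})$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Parallel Joins}
The HyperCube algorithm is due to Afrati and Ullman~\cite{AU}. The model, the
packing bound, and the plan of bounding each relation separately before
applying a hypergraph inequality all come from~\cite{BKS}, which uses
Friedgut's inequality~\cite{Friedgut}. Later work treats worst-case skew in one
round~\cite{KBS}, machines of unequal power~\cite{FK}, and several
rounds~\cite{KS,Hu,FFK}. Boolean combinations of semijoins, such as $q_f$, were
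studied for MapReduce in~\cite{DNTV}. All of this work is classical. We know of
no earlier packing bound for quantum or entangled servers.

\paragraph{Quantum Communication}
Each worker is the referee of a simultaneous-message protocol. The closest
earlier work in that setting is by Gavinsky, Kempe, Regev and
de~Wolf~\cite{GKRW}. Building on the hidden matching problem~\cite{BJK}, they
showed that entanglement can give exponential savings. They also proved a
product theorem for identifying two quantum states, which gives lower bounds
for unentangled senders. Recent multiparty bounds of Montealegre, Rapaport and
Valenzuela~\cite{MRV} likewise concern senders without entanglement. Our
sampling procedure uses the interference idea of~\cite{BJK,GKRW}, with weakly
excited registers similar to the coherent states of~\cite{AL}. The role of
degree follows the polynomial method~\cite{BBCMW,NS} and de~Wolf's
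characterization of nondeterministic quantum query complexity~\cite{deWolf}.
In our setting the senders read their entire inputs, so the polynomial must be
obtained from the limit on communication.

\paragraph{Information and Operator Inequalities}
Lemma~\ref{lem:info} is an average encoding argument in the style
of~\cite{KNTZ,JRS03,BJKS}. Kretschmann, Schlingemann and Werner~\cite{KSW} used
the minimax theorem to show that two close channels have close dilations.
Lemma~\ref{lem:minimax} applies their argument to a family of pairs that are
close only on average. Lemma~\ref{lem:finner} is a short consequence
of~\cite{Lieb,Ando,Finner}. It differs from the quantum Finner inequality of
Renou et al.~\cite{Renou}, which concerns independent quantum sources: our
independent variables are classical, and the parties also share an arbitrary
global state. Lemma~\ref{lem:substate} is a variant of the substate
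theorem~\cite{JRS02}.

\section{Conclusion}

For exact one-round evaluation of conjunctive queries on large matching
databases, the edge packing bound of~\cite{BKS} holds against quantum messages
and unlimited entanglement, up to a logarithmic factor. With negation, or with
a constant error per tuple, entanglement can improve the exponent by an
arbitrarily large factor.

Several questions remain. We have not recovered the factor $\log n$ for
fractional packings, and the triangle is the first open case. The load of our
entangled algorithms is proportional to the domain size, so they give no
advantage on very sparse relations. They also rely on each relation being held
by one server. Finally, our bounds say nothing about entangled algorithms with
more than one round.

\appendix

\section{Integral Packings}
\label{sec:log}

We prove Theorem~\ref{th:integral}. The idea is to let the operators $W_z$ of
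Lemma~\ref{lem:minimax} have large norm. The differences $\Delta$ are then no
longer bounded by a constant, so we cannot use Lemma~\ref{lem:finner}. For an
integral packing, independence takes its place. We write $D$ for relative
entropy.

\begin{lemma}\label{lem:substate}
Let $A\ge16$. Let unit vectors $\phi^0,\phi^1\in Q\otimes\cE$ have reduced
states $\rho^0,\rho^1$ on $Q$, and put
$\bar\rho=\frac1A\rho^1+(1-\frac1A)\rho^0$. Some operator $W$ on $\cE$ with
$\|W\|\le\sqrt A$ satisfies
\[
 \|\phi^1-W\phi^0\|^2\le3D(\rho^1\|\bar\rho)/\log A .
\]
\end{lemma}

\begin{proof}
Let $r$ be the distance from $\phi^1$ to the compact convex set
$\{W\phi^0:\|W\|\le\sqrt A\}$, and assume $r>0$. Let $\phi$ be the unit vector
pointing from the nearest point of this set to $\phi^1$, and let $\tau$ be its
reduced state on $Q$. By (F1),
\[
 r=\re\langle\phi,\phi^1\rangle-\max_W\re\langle\phi,W\phi^0\rangle
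 \le F(\tau,\rho^1)-\sqrt A\,F(\tau,\rho^0).
\]
Take a measurement that preserves $F(\tau,\rho^0)$. Let $T,P^0,P^1,\bar P$ be
its outcome distributions on $\tau,\rho^0,\rho^1,\bar\rho$, and let
$Y=\{y:P^1_y>AP^0_y\}$. By (F2) and Cauchy--Schwarz,
\[
 r\le\sum_y\sqrt{T_y}\Bigl(\sqrt{P^1_y}-\sqrt{AP^0_y}\Bigr)\le\sqrt{P^1(Y)}.
\]
For $y\in Y$ we have $\bar P_y\le2P^1_y/A$. Every term of the next sum is
nonnegative, so
\[
 D(\rho^1\|\bar\rho)\ln2\ge\sum_y\Bigl(P^1_y\ln\frac{P^1_y}{\bar P_y}-P^1_y+\bar P_y\Bigr)
 \ge P^1(Y)\bigl(\ln(A/2)-1\bigr)\ge P^1(Y)\,\frac{\ln A}{3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:integral}]
Give each slot $A$ options. That is, let $\sigma_x:[m_+]\times[A]\to[n]$ be a
uniformly random injection, and let slot $c$ of $S_j$ use an independent
uniform option $O_{j,c}\in[A]$. Let $B_{j,c}$ indicate that $O_{j,c}=1$, and
let $Z^c_j$ contain the earlier options in place of the earlier bits. Define
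the candidates, the function $N$ and the channels $\Phi^b_{j,z}$ as before.
Each pattern has probability at least $A^{-\ell}$, so the tests in the proof of
Lemma~\ref{lem:tests} give
\begin{equation}\label{eq:testsA}
 N(\one)\ge2/3,\qquad\sum_{b\ne\one}N(b)\le2A^\ell p/m_- .
\end{equation}

Fix $s$, $c$, $j$ and a pure state $\psi$ on $\cH_j\otimes\cH'$. Put
$\rho^b_z=\Phi^b_{j,z}(\psi)$ and
$\bar\rho_z=\frac1A\rho^1_z+(1-\frac1A)\rho^0_z$. The proof of
Lemma~\ref{lem:info} gives $I(O_{j,c}:Q\mid Z^c_j)\le4L/m_j$. This information
is the mean relative entropy of the state given $z$ and $O_{j,c}$ with respect
to $\bar\rho_z$. Exchanging two options of slot $c$ in every $\sigma_x$
preserves the distribution, so all $A$ options contribute equally. Therefore
$\E_zD(\rho^1_z\|\bar\rho_z)\le4L/m_j$.

Choose dilations $V^b_{j,z}$ with a common environment. For operators $W_{j,z}$
on it of norm at most $\sqrt A$, put
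$\Delta_{j,z}=V^1_{j,z}-W_{j,z}V^0_{j,z}$. The function
$\tr[\rho\,\E_z\Delta_{j,z}^*\Delta_{j,z}]$ is continuous, convex in the family
$(W_{j,z})_z$, and linear in the density operator $\rho$. By
Lemma~\ref{lem:substate}, for every $\rho$ its minimum is at most
$12L/(m_j\log A)$. The minimax theorem gives one family with
\[
 \E_z\,\Delta_{j,z}^*\Delta_{j,z}\preceq\frac{12L}{m_j\log A}\,\Id .
\]

Let $J=\{j:u_j=1\}$. Define $v(b)$ as in Proposition~\ref{prop:poly}, using the
dilations $V$. Let $v'$ be the same direct sum with $\Delta_{j,z_j}$ for
$j\in J$ and $V^1_{j,z_j}$ for $j\notin J$. The atoms in $J$ share no
variables, so the $Z^c_j$ with $j\in J$ are independent. Hence
\[
 \|v'\|^2\le p\prod_{j\in J}\frac{12L}{m_j\log A}.
\]
The operators $W_{j,z}$ act on the environments, and so commute with $T_z$.
Expanding the differences shows that $v'-v(\one)$ is a sum of vectors $v(b)$,
for distinct $b\ne\one$, each multiplied by an operator of norm at most
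$A^{\ell/2}$. By~\eqref{eq:testsA}, Cauchy--Schwarz and $m_-\ge A^{3\ell}p$,
\[
 \|v'-v(\one)\|\le\sqrt{2^{\ell+1}A^{2\ell}p/m_-}\le\sqrt{2(2/A)^\ell}\le\frac12 .
\]
Thus $\|v'\|^2\ge(\sqrt{2/3}-1/2)^2>1/10$. Comparing the two bounds on
$\|v'\|^2$ gives $L\ge\frac{\log A}{120}\,L(\bu,\bmm,p)$.
\end{proof}

\end{document}
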